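# Error Analysis of Graph Laplacian Regularization When the Graph Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of latent variables $\Theta^*\in\mathbb R^{m\times k}$ from $Y=\Theta^*X+\Omega$ when the graph on which they are smooth is not given. A weighted graph has order $m^2$ parameters, yet we show that knowing the best one is worth only $O(m\log m)$ degrees of freedom. Let $v$ be the largest variance of the least squares estimator in any direction. First, the error of the Laplacian regularized estimator matches its bias–variance formula to within $O(\sqrt{vm\log m})$, simultaneously for all weighted graphs, including graphs learned from the same data. Second, one estimator that receives no graph comes within the same distance of every Laplacian, network Lasso or other convex edge-penalized estimator, on every graph and with every tuning. Neither result assumes anything about $\Theta^*$. Third, for well-conditioned $X$ and $k\le m$, the minimax excess risk over the best graph is of exact order $\min\{1,\sqrt{(\log m)/k}\}$ times the least squares risk, and a convex program attains it. Finally, under the bipartite planted clique conjecture, efficient estimators must pay nearly $m\sqrt k$ degrees of freedom even when the best graph has a much smaller risk.

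## 1 Introduction

This paper concerns the linear model $Y=\Theta^*X+\Omega$, where $X$ is known and the $m$ rows of $\Theta^*$ describe related objects, such as the users of a recommender system. A standard way to share information among the rows is to penalize least squares by $\mathrm{tr}(\Theta^TL\Theta)$, with $L$ the Laplacian of a graph on the rows. Yang, Dong and Toni (2019) bounded the error of this estimator for a given graph. Their aim was to explain how much the graph helps, and how this depends on its alignment with $\Theta^*$.

They measured the benefit against ridge regression. A statistician without the graph has a stronger option, which is to learn it from $Y$. The value of the graph is therefore the gap between the best graph regularized estimator and the best estimator that receives no graph. This gap also determines whether joint graph learning and denoising can succeed.

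Parameter counting suggests that the gap is large. When $k\ll m$, there are many more edge weights than unknowns, so an oracle might simply encode $\Theta^*$ in the graph. For directed averaging schemes this does happen (Section 6). We prove that it cannot happen for undirected graphs, whatever the size of $\Theta^*$ or of the weights.

Our contributions are the following:

- a two-sided error formula for the Laplacian regularized estimator that holds for all graphs at once (Theorem 1);
- an oracle inequality with leading constant one over all graphs and all convex edge penalties, at a price of $m\log m$ degrees of freedom (Theorem 2 and Corollary 1);
- a polynomial-time estimator with the optimal worst-case excess risk, and matching lower bounds (Theorems 3 and 4);
- a reduction showing that the fast rate of Theorem 2 is computationally hard (Theorem 5).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results. Section 5 proves Theorems 1 and 2, and the appendices prove the rest. Section 6 gives examples and Section 7 concludes.

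**Notations:** $\langle A,B\rangle=\mathrm{tr}(A^TB)$, $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_{op}$ is the operator norm. $A_j$ is the $j$-th column of $A$ and $A_{i\cdot}$ is its $i$-th row. $\mathcal B$ is the set of doubly stochastic $m\times m$ matrices, which by Birkhoff's theorem is the convex hull of the permutation matrices. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $m\ge2$.

## 2 Related work

Most error analyses take the graph as given. The bound of Yang et al. (2019) is of this kind, and it assumes that the error is nearly orthogonal to constant vectors. Rates on known graphs appear in Sadhanala et al. (2016), Hütter and Rigollet (2016), Kirichenko and van Zanten (2018) and Tyagi (2025).

Dong et al. (2016) and Kalofolias (2016) proposed widely used methods for learning a graph from smooth signals. Statistical guarantees for graph learning typically assume samples from a Gaussian Markov random field (Kelner et al., 2020; Soloff et al., 2020). Our signal is deterministic and arbitrary, and we do not assume that a true graph exists.

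Two lines of work are closest to ours. The first is selection among linear smoothers (Kneip, 1994; Bellec, 2018). Bellec and Yang (2020) compete with $q$ penalty matrices and all their tunings at a cost of $O(1+\log q)$ degrees of freedom. A grid over all edge weights makes this cost at least of order $m^2$, which is vacuous for $k\le m$. Spectral sparsification (Batson et al., 2012) does not directly repair this. It preserves $\mathrm{tr}(\Theta^TL\Theta)$, whereas the bias depends on $L\Theta$.

The second line is multi-task averaging (Feldman et al., 2014). Blanchard et al. (2024) approach, as the dimension grows, an oracle that knows which tasks are near each task. They remark that exact optimization of the averaging weights appears unattainable when there are many tasks. For the total risk with isotropic Gaussian noise, we show that it is attainable over doubly stochastic weights and unattainable over row-stochastic weights.

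A price of $m\log m$ is familiar for a hidden partition or permutation (Gao et al., 2015; Flammarion et al., 2019). The rate $\sqrt{(\log m)/k}$ is familiar from convex aggregation of a bounded dictionary (Tsybakov, 2003). To our knowledge, neither was known for the family of all weighted graphs with unrestricted signals. Even et al. (2024) gave low-degree evidence for a related computational gap in clustering.

We borrow several tools. The symmetry argument in Lemma 1 is the one that Chandrasekaran et al. (2012) used for vertex-transitive polytopes. Lemma 3 is the random forest representation of Pilavcı et al. (2021). The lower bounds use results of Guo et al. (2005) and Haussler and Opper (1997), and the Gaussianization step of Ma and Wu (2015).

## 3 Graph Laplacian regularized estimator

### 3.1 Graph Laplacian and graph signal

A graph on $\{1,\dots,m\}$ is given by weights $W_{il}=W_{li}\ge0$. Its Laplacian $L=\mathrm{diag}(W\mathbf 1)-W$ satisfies
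$$\mathrm{tr}(\Theta^TL\Theta)=\sum_{i<l}W_{il}\|\Theta_{i\cdot}-\Theta_{l\cdot}\|^2 .$$
Suprema and infima over $L$ range over all such Laplacians, with no condition on degrees, weights or connectivity.

A *partition projection* is the orthogonal projection that averages a vector within each class of a partition of the vertices. There are at most $m^m$ of them.

### 3.2 The estimation problem

We observe
$$Y=\Theta^*X+\Omega, \tag{1}$$
where $X\in\mathbb R^{k\times n}$ is known and has rank $k$. The entries of $\Omega$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma$ known. The Laplacian regularized estimator is
$$\hat\Theta_L=\arg\min_\Theta\ \frac1{2n}\|Y-\Theta X\|^2+\alpha\,\mathrm{tr}(\Theta^TL\Theta). \tag{2}$$
The tuning parameter can be absorbed into $L$, so we fix $\alpha=\sigma^2/(2n)$.

We also consider
$$\hat\Theta_\phi=\arg\min_\Theta\ \frac1{2n}\|Y-\Theta X\|^2+\sum_{i<l}\phi_{il}(\|\Theta_{i\cdot}-\Theta_{l\cdot}\|), \tag{3}$$
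where each $\phi_{il}:[0,\infty)\to\mathbb R$ is convex and nondecreasing. This family contains (2), the network Lasso (Hallac et al., 2015), convex clustering, and the Huber and $p$-Laplacian penalties.

## 4 Estimation error analysis

### 4.1 Key notations

The least squares estimator $Z=YX^T(XX^T)^{-1}$ is sufficient. It equals $\Theta^*+N$, where $N$ has independent $\mathcal N(0,V)$ rows and $V=\sigma^2(XX^T)^{-1}$. A rotation of $\mathbb R^k$ changes neither the loss nor the penalties, so we assume $V=\mathrm{diag}(v_1,\dots,v_k)$. Put
$$v=\max_jv_j,\qquad h=v\,m\log m,\qquad R_0=m\,\mathrm{tr}V .$$
Here $R_0$ is the risk of $Z$. In terms of the strong convexity constant $\kappa=\lambda_{\min}(XX^T)/(2n)$, we have $v=\sigma^2/(2n\kappa)$.

A *smoother* $\mathsf T=(T_1,\dots,T_k)$ multiplies the $j$-th column of its argument by the $m\times m$ matrix $T_j$. The normal equations of (2) give $\hat\Theta_L=\mathsf S_LZ$, where $\mathsf S_L=((I+v_jL)^{-1})_{j\le k}$. For a fixed graph, the risk $\mathbb E\|\hat\Theta_L-\Theta^*\|^2$ equals
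$$R(L)=\beta(L)^2+w(L)^2,\qquad \beta(L)=\|(\mathsf I-\mathsf S_L)\Theta^*\|,\qquad w(L)^2=\sum_jv_j\,\mathrm{tr}(I+v_jL)^{-2}. \tag{4}$$

The *oracle risk* is $R^*=R^*(\Theta^*)=\inf_LR(L)$. Since $L\mathbf 1=0$ and $L=0$ is allowed, $\mathrm{tr}V\le R^*\le R_0$. Sending the weights inside the classes of a partition to infinity shows that, for every partition projection $P$,
$$R^*\le\|(I-P)\Theta^*\|^2+\mathrm{rank}(P)\,\mathrm{tr}V. \tag{5}$$

Define Mallows' criterion and a centered quadratic form by
$$\mathcal C(\mathsf T)=\|Z-\mathsf TZ\|^2+2\sum_jv_j\,\mathrm{tr}T_j,\qquad Q(\mathsf T)=\sum_j\big(N_j^TT_jN_j-v_j\,\mathrm{tr}T_j\big).$$
Expanding $\mathsf TZ-\Theta^*=N-(\mathsf I-\mathsf T)Z$ gives the identity
$$\|\mathsf TZ-\Theta^*\|^2=\mathcal C(\mathsf T)-\|N\|^2-2\langle N,(\mathsf I-\mathsf T)\Theta^*\rangle+2Q(\mathsf T). \tag{6}$$

To handle unequal variances we group the columns. For $b\ge0$, let $\bar v_b=2^{-b}v$ and $J_b=\{j:\bar v_b/2<v_j\le\bar v_b\}$, and ignore empty groups. Write $k_b=|J_b|$, and let $A_{[b]}$ consist of the columns of $A$ in $J_b$.

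For $j\in J_b$, put $u_b=\min_{l\in J_b}v_l$, $p_j=u_b/v_j\in(1/2,1]$ and $S_b=(I+u_bL)^{-1}$. Summing a geometric series at each eigenvalue gives
$$(I+v_jL)^{-e}=\sum_{r\ge e}a^{(e)}_{rj}S_b^{\,r}\qquad(e=1,2), \tag{7}$$
where $a^{(1)}_{rj}=p_j(1-p_j)^{r-1}$ and $a^{(2)}_{rj}=(r-1)p_j^2(1-p_j)^{r-2}$. For each $e$ these coefficients sum to one, are at most $\bar a_r=r2^{2-r}$, and do not depend on $L$. Let $A^{(e)}_{br}=\mathrm{diag}(a^{(e)}_{rj})_{j\in J_b}$.

Comparing eigenvalues also gives, for $j\in J_b$ and $y\in\mathbb R^m$,
$$\|(I-S_b^{\,r})y\|\le r\|y-(I+v_jL)^{-1}y\|,\qquad \|S_b\|\le2\|(I+v_jL)^{-1}\|. \tag{8}$$

### 4.2 Two estimators that receive no graph

**The first estimator** selects a graph and smooths with it twice. For $0\le\tau\le1/2$, let
$$\mathsf T_{L,\tau}=\mathsf S_L\mathsf S_{\tau L}=\frac1{1-\tau}\int_\tau^1\mathsf S_{tL}^2\,dt,\qquad \Gamma(L,\tau)=\frac1{1-\tau}\int_\tau^1w(tL)\,dt. \tag{9}$$
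The integral formula is checked one eigenvalue at a time. Set $\tilde\Theta=\mathsf T_{\hat L,\hat\tau}Z$, where $(\hat L,\hat\tau)$ minimizes
$$\mathcal C(\mathsf T_{L,\tau})+4C_0\sqrt h\;\Gamma(L,\tau) \tag{10}$$
to within $h$, and $C_0$ is the absolute constant of Lemma 4. By continuity, we may take the first such pair in a fixed enumeration of the rational pairs.

**The second estimator** is a convex relaxation of (7). On each group $J_b$, put $\rho_b=4\sqrt{\bar v_bmk_b}$ and minimize the group's part of $\mathcal C$ over
$$T_j=I-\sum_{r=1}^ka^{(1)}_{rj}(I-B_r),\qquad B_r\in\mathcal B,\qquad\|(I-B_r)Z_{[b]}\|\le r\rho_b. \tag{11}$$
Set $\check\Theta_j=T_jZ_j$. This convex program has $km^2$ variables. It suffices to solve it to additive accuracy $\bar v_b$, which takes polynomial time.

When $V=vI$, only $B_1$ matters and its norm constraint is inactive at the optimum. The estimator is then
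$$\check\Theta=\hat BZ,\qquad\hat B\in\arg\min_{B\in\mathcal B}\ \|Z-BZ\|^2+2vk\,\mathrm{tr}B .$$

### 4.3 Main results

Theorems 1–3 and Corollary 1 hold for every $\Theta^*$ and every $X$ of rank $k$.

**Theorem 1.** *For each $x\ge0$, with probability at least $1-e^{-x}$,*
$$\sup_L\Big|\,\|\hat\Theta_L-\Theta^*\|-\sqrt{R(L)}\,\Big|\le C\sqrt{v(m\log m+x)}.$$

**Theorem 2.** *The estimator $\tilde\Theta$ satisfies*
$$\big(\mathbb E\|\tilde\Theta-\Theta^*\|^2\big)^{1/2}\le\sqrt{R^*}+C\sqrt{v\,m\log m}.$$

These statements have the following interpretations.

(a) Theorem 1 applies to a graph computed from $Y$ by any method. Formula (4) separates alignment, through $\beta(L)\le v\|L\Theta^*\|$, from the graph spectrum, through $w(L)$.

(b) By Theorem 2, the risk of $\tilde\Theta$ is at most $(1+\epsilon)R^*+Ch/\epsilon$ for every $\epsilon\in(0,1]$. Whenever $R^*\gg h$, not knowing the graph costs only a factor $1+o(1)$.

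(c) The comparison extends to nonlinear penalties, even if the penalty is chosen after seeing both the signal and the noise:

**Corollary 1.** *For every $Y$, $\inf_\phi\|\hat\Theta_\phi-\Theta^*\|=\inf_L\|\hat\Theta_L-\Theta^*\|$. Moreover,*
$$\big(\mathbb E\|\tilde\Theta-\Theta^*\|^2\big)^{1/2}\le\Big(\mathbb E\inf_\phi\|\hat\Theta_\phi-\Theta^*\|^2\Big)^{1/2}+C\sqrt h .$$

The next result concerns the efficient estimator.

**Theorem 3.** *The estimator $\check\Theta$ satisfies*
$$\mathbb E\|\check\Theta-\Theta^*\|^2\le\mathbb E\inf_L\|\hat\Theta_L-\Theta^*\|^2+C\min\{\sqrt{hR_0},\,R_0\}.$$
*The first term on the right is at most $R^*$. If $V=vI$, it may be replaced by $\mathbb E\min_{B\in\mathcal B}\|BZ-\Theta^*\|^2$.*

Let $\chi=v/\min_jv_j$ be the condition number of $XX^T$. In the following lower bounds, the infimum is over all estimators.

**Theorem 4.** *(i) If $k\le m$ and $m$ exceeds an absolute constant, then*
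$$\inf_{\hat\Theta}\sup_{\Theta^*}\Big\{\mathbb E\|\hat\Theta-\Theta^*\|^2-R^*(\Theta^*)\Big\}\ge\frac{c}{\chi\log(2\chi)}\min\{\sqrt{hR_0},\,R_0\}.$$
*(ii) For every integer $2\le K\le m$,*
$$\inf_{\hat\Theta}\ \sup_{R^*(\Theta^*)\le K\,\mathrm{tr}V}\mathbb E\|\hat\Theta-\Theta^*\|^2\ge c\Big(K\,\mathrm{tr}V+\frac{vm}{\chi}\min\{k,\log K\}\Big).$$

Suppose that $\chi$ is bounded. By Theorems 3 and 4(i), the minimax excess risk for $k\le m$ has exact order
$$R_0\min\Big\{1,\sqrt{\tfrac{\log m}{k}}\Big\}.$$
So the advantage of knowing the graph is uniformly $o(R_0)$ if and only if $k/\log m\to\infty$.

By Theorems 2 and 4(ii), for $K\ge m^{1/3}$ the minimax risk over $\{R^*\le K\,\mathrm{tr}V\}$ has exact order $\min\{K\,\mathrm{tr}V+h,\,R_0\}$. In particular, the term $h$ cannot be reduced, even if a large constant is allowed in front of $R^*$.

Theorem 2 is much stronger than Theorem 3 when $R^*$ is small. Our last result shows that this difference is computational. It assumes the following conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

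**Bipartite planted clique conjecture.** Let $m$ and $k$ be polynomially related, $s=o(\sqrt m)$ and $\ell=o(\sqrt k)$. No randomized polynomial-time test distinguishes, with vanishing error, a uniform $m\times k$ binary matrix from one in which a uniformly chosen $s\times\ell$ submatrix is set to one.

As is usual in such reductions, algorithms may use real arithmetic and sample Gaussian variables.

**Theorem 5.** *Assume the conjecture. Let $V=I$, $m=k^3$ and $\epsilon\in(0,1/2)$. No randomized polynomial-time estimator satisfies, for all large $k$ and all $\Theta^*$,*
$$\mathbb E\|\hat\Theta-\Theta^*\|^2\le k^{\epsilon/4}R^*(\Theta^*)+mk^{1/2-\epsilon}.$$

In this setting Theorem 3 gives $R^*+Cm\sqrt{k\log m}$ in polynomial time, while Theorem 2 gives $2R^*+Cm\log m$.

## 5 Proofs

### 5.1 Lemmas

The first lemma explains why no bound on $\Theta^*$ is needed. It controls the noise by the size of the bias, however large the signal is.

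**Lemma 1.** *Fix $U\in\mathbb R^{m\times k}$ and $x\ge0$. With probability at least $1-2e^{-x}$,*
$$|\langle N,(I-B)U\rangle|\le2\sqrt{v(m\log m+x)}\;\|(I-B)U\|\qquad\text{for all }B\in\mathcal B.$$

**Lemma 2.** *Fix $M$ with $\|M\|_{op}\le1$, numbers $a_j\in[0,a]$, and $x\ge0$. With probability at least $1-2e^{-x}$,*
$$\Big|\sum_ja_j(N_j^TMN_j-v_j\,\mathrm{tr}M)\Big|\le2a\big(\sqrt{vx\,\mathrm{tr}V}\,\|M\|+vx\big).$$

This is the Gaussian Hanson–Wright inequality (see Bellec and Yang, 2020, eq. (5.7)). For a standard Gaussian vector $g$, it states that $|g^TAg-\mathrm{tr}A|\le2\|A\|\sqrt x+2\|A\|_{op}x$ with probability at least $1-2e^{-x}$. We apply it to $A=\bigoplus_ja_jv_jM$.

Lemmas 1 and 2 also apply to a single group $J_b$, with $\bar v_b$ in place of $v$ and $\sum_{j\in J_b}v_j$ in place of $\mathrm{tr}V$.

**Lemma 3** (Pilavcı et al., 2021). *For every Laplacian $L$, the matrix $(I+L)^{-1}$ is a convex combination of partition projections. In particular, it lies in $\mathcal B$.*

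To see this, draw a rooted spanning forest with probability proportional to the product of its edge weights. The matrix-forest theorem (Chebotarev and Shamis, 1997) states that $(I+L)^{-1}_{il}$ is the probability that $l$ is the root of the tree containing $i$. Given the trees, each root is uniform in its tree. So $(I+L)^{-1}$ is the expected projection of the partition into trees.

**Lemma 4.** *Let $\zeta$ be the smallest nonnegative number such that, for all $L$ and $e=1,2$,*
$$|\langle N,(\mathsf I-\mathsf S_L^e)\Theta^*\rangle|\le\zeta\beta(L),\qquad|Q(\mathsf S_L^2)|\le\zeta w(L)+\zeta^2. \tag{12}$$
*There is an absolute constant $C_0$ such that $\mathbb P(\zeta>C_0\sqrt{h+vx})\le e^{-x}$ for all $x\ge0$.*

Integrating the tail gives
$$\mathbb E\zeta^2\le2C_0^2h,\qquad\mathbb E(\zeta-C_0\sqrt h)_+\le C_0\sqrt v. \tag{13}$$

The last lemma is the reason for smoothing twice. The quantity $\Gamma(L,0)$ can exceed $\sqrt{R(L)}$ by a logarithmic factor. A suitable second smoothing removes this factor without increasing the risk.

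**Lemma 5.** *For every $L$ and $\Theta^*$ there is $\tau\in[0,1/2]$ such that*
$$\mathbb E\|\mathsf T_{L,\tau}Z-\Theta^*\|^2\le R(L)\qquad\text{and}\qquad\Gamma(L,\tau)\le12\sqrt{R(L)}.$$

Lemmas 1, 4 and 5 are proved in Sections 5.4–5.6.

### 5.2 Proof of Theorem 1

Write $\Delta=\hat\Theta_L-\Theta^*=\mathsf S_LN-(\mathsf I-\mathsf S_L)\Theta^*$ and $R=R(L)$. Since $\|\mathsf S_LN\|^2=w(L)^2+Q(\mathsf S_L^2)$,
$$\|\Delta\|^2-R=Q(\mathsf S_L^2)-2\langle N,(\mathsf I-\mathsf S_L^2)\Theta^*\rangle+2\langle N,(\mathsf I-\mathsf S_L)\Theta^*\rangle .$$
By (12), $\big|\|\Delta\|^2-R\big|\le5\zeta\sqrt R+\zeta^2$.

If $\sqrt R\ge\zeta$, divide this inequality by $\|\Delta\|+\sqrt R$. Otherwise use $(\|\Delta\|-\sqrt R)^2\le\big|\|\Delta\|^2-R\big|$. In both cases,
$$\big|\,\|\hat\Theta_L-\Theta^*\|-\sqrt{R(L)}\,\big|\le6\zeta\qquad\text{for all }L. \tag{14}$$
Lemma 4 completes the proof. ∎

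### 5.3 Proof of Theorem 2

Consider any $\mathsf T=\mathsf T_{L,\tau}$, and write $\Gamma=\Gamma(L,\tau)$ and $\Delta=\mathsf TZ-\Theta^*$. By (12),
$$\|\mathsf S_{tL}^2N\|\le\|\mathsf S_{tL}N\|\le w(tL)+\zeta .$$
Comparing eigenvalues gives $\beta(tL)\le\beta(L)\le\|(\mathsf I-\mathsf T)\Theta^*\|$ for $t\le1$. Averaging over $t$ as in (9), we obtain
$$|Q(\mathsf T)|\le\zeta\Gamma+\zeta^2,\qquad\|\mathsf TN\|\le\Gamma+\zeta,$$
$$|\langle N,(\mathsf I-\mathsf T)\Theta^*\rangle|\le\zeta\|(\mathsf I-\mathsf T)\Theta^*\|\le\zeta(\|\Delta\|+\Gamma+\zeta).$$
Identity (6) now gives, simultaneously for all $(L,\tau)$,
$$\|\Delta\|^2\le\mathcal C(\mathsf T)-\|N\|^2+4\zeta\Gamma+2\zeta\|\Delta\|+4\zeta^2 .$$

Apply this to $(\hat L,\hat\tau)$. Since $\Gamma\le w(0)=\sqrt{R_0}$, we have
$$\zeta\Gamma\le C_0\sqrt h\,\Gamma+(\zeta-C_0\sqrt h)_+\sqrt{R_0}.$$
By the definition (10), for every deterministic pair $(L,\tau)$,
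$$\|\tilde\Theta-\Theta^*\|^2\le\mathcal C(\mathsf T_{L,\tau})-\|N\|^2+4C_0\sqrt h\,\Gamma(L,\tau)+h+4(\zeta-C_0\sqrt h)_+\sqrt{R_0}+2\zeta\|\tilde\Theta-\Theta^*\|+4\zeta^2 .$$

Fix $L$ and take $\tau$ from Lemma 5. By (6), the expectation of $\mathcal C(\mathsf T_{L,\tau})-\|N\|^2$ is the risk of $\mathsf T_{L,\tau}$, which is at most $R(L)$. Also $vR_0=vm\,\mathrm{tr}V\le2hR(L)$.

Let $\mathcal E^2=\mathbb E\|\tilde\Theta-\Theta^*\|^2$, which is finite because $\|\tilde\Theta\|\le\|Z\|$. Taking expectations, and using (13) and Cauchy–Schwarz,
$$\mathcal E^2\le R(L)+C\sqrt{hR(L)}+C\sqrt h\,\mathcal E+Ch .$$
Solving this quadratic inequality gives $\mathcal E\le\sqrt{R(L)}+C\sqrt h$. Take the infimum over $L$. ∎

### 5.4 Proof of Lemma 1

Let $\mathcal K$ be the set of matrices $M$ such that $\langle M,U\rangle\ge\langle M,\Pi U\rangle$ for every permutation matrix $\Pi$. If $\Pi$ maximizes $\langle N,\Pi U\rangle$, then $\Pi^TN\in\mathcal K$. Each of the $m!$ matrices $\Pi^TN$ has the law of $N$. Hence $\mathbb P(N\in\mathcal K)\ge1/m!$.

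The distance $f=\mathrm{dist}(N,\mathcal K)$ is a $\sqrt v$-Lipschitz function of a standard Gaussian matrix. Gaussian concentration gives
$$1/m!\le\mathbb P(f=0)\le\exp\big(-(\mathbb Ef)^2/2v\big),$$
so $\mathbb Ef\le\sqrt{2vm\log m}$. By concentration again, $f\le2\sqrt{v(m\log m+x)}$ with probability at least $1-e^{-x}$.

Let $M$ be the point of $\mathcal K$ nearest to $N$. By Birkhoff's theorem, $\langle M,(B-I)U\rangle\le0$ for all $B\in\mathcal B$. Therefore
$$\langle N,(B-I)U\rangle\le\langle N-M,(B-I)U\rangle\le f\,\|(B-I)U\| .$$
The same argument for $-N$ gives the other sign. ∎

### 5.5 Proof of Lemma 4

For $b\ge0$ and $r\ge1$, put $y_{br}=x+b+r+2$ and
$$\eta_{br}=\sqrt{\bar v_b(rm\log m+y_{br})}\le C\,2^{-b/2}\sqrt{(b+1)r}\,\sqrt{h+vx}.$$
On the group $J_b$, we apply two estimates:

- Lemma 1, at level $y_{br}$, to $U=\Theta^*_{[b]}A^{(e)}_{br}$ for $e=1,2$;
- Lemma 2, at level $rm\log m+y_{br}$ and with weights $a^{(2)}_{rj}$, to each of the at most $m^{mr}$ products of $r$ partition projections.

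None of these events involves $L$. They all hold except with probability $\sum_{b,r}6e^{-y_{br}}\le e^{-x}$. Assume that they hold, and let $L$ be arbitrary.

*The linear term.* By Lemma 3, $S_b^{\,r}\in\mathcal B$. So (7) and (8) give
$$|\langle N,(\mathsf I-\mathsf S_L^e)\Theta^*\rangle|\le\sum_{b,r}\big|\langle N_{[b]},(I-S_b^{\,r})\Theta^*_{[b]}A^{(e)}_{br}\rangle\big|\le\sum_{b,r}2\eta_{br}\,r\bar a_r\,\beta(L)\le C\sqrt{h+vx}\;\beta(L).$$

*The quadratic term.* Let $P_1,P_2,\dots$ be independent random partition projections with mean $S_b$. Write $\mathbb E'$ for expectation over them only, so that $S_b^{\,r}=\mathbb E'[P_1\cdots P_r]$. For $r\ge2$,
$$\mathbb E'\|P_1\cdots P_r\|^2\le\mathbb E'\|P_1P_2\|^2=\mathbb E'\,\mathrm{tr}(P_1P_2)=\|S_b\|^2 .$$
By (8), $\|S_b\|^2\sum_{j\in J_b}v_j\le4w(L)^2$.

The quadratic form in Lemma 2 is linear in $M$, so we may average its bound over $M=P_1\cdots P_r$. Only powers $r\ge2$ occur in (7) when $e=2$. Hence
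$$|Q(\mathsf S_L^2)|\le\sum_b\sum_{r\ge2}2\bar a_r\big(2\eta_{br}\,w(L)+\eta_{br}^2\big)\le C\sqrt{h+vx}\;w(L)+C(h+vx).$$
Thus (12) holds with $C_0\sqrt{h+vx}$ in place of $\zeta$, for a large enough absolute $C_0$. ∎

### 5.6 Proof of Lemma 5

Write $R=R(L)$. Let $\tau$ be the largest $t\in[0,1/2]$ for which $\mathsf T_{L,t}$ has risk at most $R$. It exists because the risk is continuous in $t$ and $\mathsf T_{L,0}=\mathsf S_L$. We claim that
$$w(tL)^2\le8R/t\qquad(\tau<t\le1). \tag{15}$$
This suffices, since it gives $\Gamma(L,\tau)\le2\int_0^1\sqrt{8R/t}\,dt\le12\sqrt R$.

For $t\ge1/2$, (15) follows from $w(tL)\le2w(L)$. Now let $\tau<t<1/2$. For a column $j$ and an eigenvalue $\lambda$ of $L$, put $s=(1+v_j\lambda)^{-1}$ and $s_t=(1+tv_j\lambda)^{-1}$. Direct calculation gives
$$1-ss_t=(1-s)(1+ts_t),\qquad ts_t=s(ts_t+1-s_t).$$

By the first identity, passing from $\mathsf S_L$ to $\mathsf T_{L,t}$ raises the squared bias by at most $((1+t)^2-1)R\le3tR$. Since $t>\tau$, the risk increases. So the variance falls by at most that amount:
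$$\sum_{j,\lambda}v_js^2(1-s_t^2)\le3tR .$$
By the second identity,
$$t^2s_t^2\le2t^2s^2+2s^2(1-s_t)^2\le2t^2s^2+2s^2(1-s_t^2).$$
Multiplying by $v_j$ and summing gives $t^2w(tL)^2\le2t^2R+6tR\le8tR$, which is (15). ∎

## 6 Examples

**Gaussian fields on an unknown graph.** In the simulations of Yang et al. (2019), the columns of $\Theta^*$ are independent Gaussian vectors whose precision matrix is the Laplacian $L_0$ of a connected graph. By (4), the estimator that knows $L_0$ has average risk $\bar R=\sum_jv_j\,\mathrm{tr}(I+v_jL_0)^{-1}$. Without $L_0$, the estimator $\tilde\Theta$ has average risk at most $(\sqrt{\bar R}+C\sqrt h)^2$. No sparsity or spectral gap is required.

**Directed averaging.** Theorem 3 fails if $\mathcal B$ is replaced by the row-stochastic matrices. Let $V=vI$ and $g=\lfloor m/(2k+2)\rfloor\ge4$. Place $g$ rows of $\Theta^*$ at each vertex of a simplex in $\mathbb R^k$, and place the other rows anywhere inside it.

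An oracle can estimate each row by the correct convex combination of the $k+1$ group means. This smoother is row-stochastic and unbiased, with risk at most $R_0/g$. However, at least $m/2$ rows are free in an arbitrarily large simplex, so every estimator has worst-case risk at least $R_0/2$. The excess risk is therefore at least $R_0/4$, however large $k/\log m$ is.

## 7 Conclusion

We have shown that the family of all weighted graphs costs $O(m\log m)$ degrees of freedom, for every signal. Graphs learned from the data obey the fixed-graph error formula up to this cost, and one estimator competes with all graph regularizers. For well-conditioned designs with $k\le m$, the worst-case value of the graph becomes negligible exactly when $k\gg\log m$. Under the planted clique assumption, a known graph also has a computational value, of nearly $m\sqrt k$ degrees of freedom.

Our analysis assumes Gaussian noise of known variance and a coefficient matrix of full row rank. The excess risk $\sqrt{hR^*}+h$ of Theorem 2 is shown to be sharp when $R^*\lesssim h$ and when $R^*$ is unrestricted. We have not determined the exact second-order term between these regimes.

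## Appendix A. Proof of Corollary 1

For $\delta>0$, let $\phi^\delta_{il}(t)=\delta^{-1}\int_t^{t+\delta}\phi_{il}$. This function is convex, nondecreasing and continuously differentiable. Replace each penalty in (3) by $\phi_{il}^\delta(d_{il})$, where $d_{il}=(\|\Theta_{i\cdot}-\Theta_{l\cdot}\|^2+\delta^2)^{1/2}$, and let $\Theta^\delta$ be the minimizer.

Its stationarity equation is the normal equation of (2) for the nonnegative weights
$$W_{il}=\frac{(\phi^\delta_{il})'(d_{il})}{2\alpha d_{il}},$$
evaluated at $\Theta^\delta$. So $\Theta^\delta=\hat\Theta_L$ for some $L$.

As $\delta\to0$, the convex objectives converge locally uniformly to the strongly convex objective (3). Hence $\Theta^\delta\to\hat\Theta_\phi$. Since (3) also contains (2), the two infima agree.

By (14), $\sqrt{R^*}\le\inf_L\|\hat\Theta_L-\Theta^*\|+6\zeta$. Take $L^2$ norms, then apply (13) and Theorem 2. ∎

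## Appendix B. Proof of Theorem 3

Fix a group $J_b$. Until the last step, all matrices and smoothers are restricted to its columns. Put
$$\psi_b=\bar v_b\,m\big(\sqrt{k_b\log m}+\log m\big).$$

*Step 1: the criterion is uniformly accurate.* Let $\xi_r$ be the smallest constant for which the inequality of Lemma 1 holds with $U=\Theta^*A^{(1)}_{br}$. Then $\mathbb E\xi_r^2\le C\bar v_bm\log m$. Every feasible point of (11) has $\|(I-B_r)\Theta^*\|\le r\rho_b+2\|N\|$, and therefore
$$|\langle N,(\mathsf I-\mathsf T)\Theta^*\rangle|\le\sum_r\bar a_r\,\xi_r\,(r\rho_b+2\|N\|).$$
By Cauchy–Schwarz, the right side has expectation at most $C\psi_b$.

Next write $T_j=(1-\sum_{r\le k}a^{(1)}_{rj})I+\sum_{r\le k}a^{(1)}_{rj}B_r$. The contribution of $B_r$ to $Q(\mathsf T)$ is linear, so its absolute value is largest at a permutation matrix. Apply Lemma 2 with $\|M\|=\sqrt m$, take a union bound over the $m!$ permutations, and integrate the tail. The expected supremum of this contribution is at most $C\bar a_r\psi_b$. The identity term contributes at most $C\psi_b$.

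By (6), $\mathcal C(\mathsf T)-\|N\|^2$ differs from the loss by at most a random variable $D$, uniformly over feasible $\mathsf T$, where $\mathbb ED\le C\psi_b$. Thus
$$\|\check\Theta-\Theta^*\|^2\le\min_{\mathsf T\text{ feasible}}\|\mathsf TZ-\Theta^*\|^2+2D+\bar v_b .$$

*Step 2: every graph has a feasible competitor.* Take any $L$, possibly depending on the data, and put $\delta_L=\|\hat\Theta_L-\Theta^*\|$.

If $\delta_L\ge\|N\|$ or $\|N\|>\rho_b/2$, use $\mathsf T=\mathsf I$. Its loss is at most $\delta_L^2+\|N\|^2\mathbb 1\{\|N\|>\rho_b/2\}$. The last term has expectation at most $\bar v_b$. Indeed, $\|N\|^2\le\bar v_bG$ with $G$ chi-squared on $d=mk_b$ degrees of freedom, and $G\,\mathbb 1\{G>4d\}\le4(G-d)^2/(9d)$.

Otherwise $\|Z-\hat\Theta_L\|\le2\|N\|\le\rho_b$. By (8) and Lemma 3, the choice $B_r=S_b^{\,r}$ is feasible. By (7) and (8),
$$\|\mathsf TZ-\hat\Theta_L\|\le\rho_b\sum_{r>k}r\bar a_r\le C\rho_b/\sqrt k .$$
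Since $\delta_L\le\rho_b/2$, the loss of $\mathsf T$ is at most $\delta_L^2+C\rho_b^2/\sqrt k\le\delta_L^2+C\psi_b$.

When $V=vI$, the same argument applies to any $BZ$ with $B\in\mathcal B$. In that case take $B_1=B$ and $B_r=I$ for $r\ge2$.

*Step 3: summing over groups.* The remainders above do not depend on $L$. Since $m\bar v_bk_b\le2R_0$,
$$\sum_b\psi_b\le\sum_b\big(2^{-b/2}\sqrt{2hR_0}+2^{-b}h\big)\le C(\sqrt{hR_0}+h).$$
This proves the theorem when $h\le R_0$.

Finally, the constraints give $\|Z_{[b]}-\check\Theta_{[b]}\|\le\rho_b\sum_rr\bar a_r$. So the risk of $\check\Theta$ is always at most $CR_0$, which covers the case $h>R_0$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Part (i)

Let $\mathrm{Reg}(V)$ denote the minimax excess risk. Rescaling $\Theta^*$ and $L$ shows that $\mathrm{Reg}(tV)=t\,\mathrm{Reg}(V)$. We may therefore assume $v=1$, so that $1/\chi\le v_j\le1$.

*Step 1: a random graph.* Let $d=\lceil\sqrt{k/\log m}\,\rceil$ and $q=\lfloor m/(2d)\rfloor$. For large $m$ we have $q\ge m/(4d)\ge\sqrt m/4$. Form $d$ left groups and $d$ right groups of $q$ vertices each. Join each left group to each right group by an independent uniform perfect matching, and call the resulting graph $\omega$.

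Let $L_\omega$ be the Laplacian of $\omega$ with edge weights $1/d$, plus that of the complete graph with weights $1/m$. On $\mathbf 1^\perp$, its eigenvalues lie in $[1,3]$.

Let $\omega'$ be an independent copy, and let $F$ be the number of common edges. The degrees do not depend on $\omega$, so
$$\delta^2:=\|L_\omega-L_{\omega'}\|^2=4(d^2q-F)/d^2\le2m/d .$$
The number $f$ of fixed points of a uniform permutation satisfies $\mathbb Ez^f\le e^{z-1}$ for $z\ge1$. The count $F$ is a sum of $d^2$ independent copies of $f$. Markov's inequality with $z=q/2$ gives
$$\mathbb P\Big(\delta^2<\frac m{2d}\Big)\le\mathbb P\Big(F\ge\frac{d^2q}2\Big)\le(2e/q)^{d^2q/2}\le e^{-c\,md\log m}. \tag{16}$$

*Step 2: excess risk controls the loss of information.* Given $\omega$, draw the columns of $\Theta^*$ independently. On $\mathbf 1^\perp$ they have law $\mathcal N(0,L_\omega^{-1})$. Along $\mathbf 1$ they have an independent Gaussian component whose variance we send to infinity.

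Use noise covariance $tV$. The component along $\mathbf 1$ contributes $t\,\mathrm{tr}V$ both to the limiting Bayes risk and to $R(L_\omega)$, so we discard it. Let $Z^t$ be the observation on $\mathbf 1^\perp$. On this subspace, $\hat\Theta_{L_\omega}$ is the posterior mean given $(Z^t,\omega)$. Since $R^*\le R(L_\omega)$,
$$t\,\mathrm{Reg}(V)\ge\sum_jg_j(t),\qquad g_j(t)=\mathrm{mmse}(\Theta^*_j\mid Z^t)-\mathrm{mmse}(\Theta^*_j\mid Z^t,\omega)\ge0,$$
where mmse denotes the Bayes squared error.

Guo et al. (2005) proved the following identity for a square-integrable vector $\theta$ and an independent standard Gaussian vector $g$:
$$\frac d{dt}I(\theta;\theta+\sqrt t\,g)=-\frac1{2t^2}\,\mathrm{mmse}(\theta\mid\theta+\sqrt t\,g).$$
Apply it to $\Theta^*V^{-1/2}$, with and without conditioning on $\omega$. For $\mathcal I(t)=I(\omega;Z^t)=I(\Theta^*;Z^t)-I(\Theta^*;Z^t\mid\omega)$ and $t_1>1$, this gives
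$$\mathcal I(1)-\mathcal I(t_1)=\int_1^{t_1}\frac1{2t^2}\sum_j\frac{g_j(t)}{v_j}\,dt\le\frac\chi2\,\mathrm{Reg}(V)\log t_1. \tag{17}$$

*Step 3: bounds on the information.* Given $\omega$, column $j$ of $Z^t$ has covariance $\Sigma_\omega=L_\omega^{-1}+tv_jI$. Since $\Sigma_\omega-\Sigma_{\omega'}=L_\omega^{-1}(L_{\omega'}-L_\omega)L_{\omega'}^{-1}$, its norm lies in $[\delta/9,\delta]$. The eigenvalues $\mu_i$ of $\Sigma_{\omega'}^{-1/2}\Sigma_\omega\Sigma_{\omega'}^{-1/2}$ lie in $[1/3,3]$.

For this column, the Kullback–Leibler divergence and the negative logarithm of the Hellinger affinity are
$$\frac12\sum_i(\mu_i-1-\log\mu_i)\qquad\text{and}\qquad\frac12\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}} .$$
Both are within absolute constants of $\sum_i(\mu_i-1)^2$, and hence of $\delta^2/(1+tv_j)^2$. Bounding the information by the average pairwise divergence gives
$$\mathcal I(t)\le C\chi^2km/(dt^2).$$

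Let $p_\omega$ be the density of $Z^1$ given $\omega$. We use the bound of Haussler and Opper (1997):
$$\mathcal I(1)\ge-\log\mathbb E_{\omega,\omega'}\int\sqrt{p_\omega p_{\omega'}} .$$
To verify it, compare the posterior with the law proportional to $\sqrt{p_\omega(Z^1)}$. Nonnegativity of their divergence gives $\mathcal I(1)\ge-\mathbb E\log\mathbb E_{\omega'}\sqrt{p_{\omega'}(Z^1)/p_\omega(Z^1)}$, and Jensen's inequality finishes the check.

Now use (16), together with $1\le k/d\le d\log m$. For large $m$,
$$\mathcal I(1)\ge-\log\big(e^{-c\,md\log m}+e^{-c\,km/d}\big)\ge c\,km/d .$$
Choose $t_1=C\chi$ so that $\mathcal I(t_1)\le\mathcal I(1)/2$. Then (17) gives
$$\mathrm{Reg}(V)\ge\frac{c\,km}{d\,\chi\log(2\chi)} .$$
Finally, $km/d\ge\frac12m\min\{\sqrt{k\log m},k\}\ge\frac12\min\{\sqrt{hR_0},R_0\}$. ∎

### C.2 Part (ii)

By (5), the class contains every matrix with at most $K$ distinct rows. Leaving $K-1$ rows free and setting the others to zero gives the lower bound $(K-1)\,\mathrm{tr}V$.

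Next let $K'=\min\{K,2^k\}$ and $\varrho^2=v\log K'/(20\chi)$. By a volume comparison, the ball of radius $\varrho$ in $\mathbb R^k$ contains $K'$ points at mutual distance at least $\varrho/2$. Draw the rows of $\Theta^*$ independently and uniformly from these points. The Bayes problem then splits over rows.

In each row, the pairwise divergences are at most $(\log K')/10$. Every test therefore errs with probability at least $1/4$, by Fano's inequality if $K'\ge3$ and by Pinsker's inequality if $K'=2$. Each row contributes at least $\varrho^2/64$ to the Bayes risk. Averaging the two lower bounds proves the claim. ∎

## Appendix D. Proof of Theorem 5

Suppose that such an estimator exists. Put
$$s=k,\qquad\ell=\lceil k^{1/2-\epsilon/3}\rceil,\qquad K=\lceil k^{2-\epsilon/3}\rceil,\qquad\eta=Ks/m,\qquad a=1/\log m .$$
Then $s=o(\sqrt m)$, $\ell=o(\sqrt k)$ and $\eta\sim k^{-\epsilon/3}$. We construct a test for a planted $s\times\ell$ submatrix in a binary matrix $M$.

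*Step 1: Gaussianization.* Let $\varphi_0$ and $\varphi_a$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(a,1)$. Independently replace each one in $M$ by a draw from $\varphi_a$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_a)_+$. The latter can be sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$.

A fair bit is mapped to within total variation distance $\int(\varphi_a-2\varphi_0)_+$ of $\mathcal N(0,1)$. The integrand vanishes below $(\log2)/a$, so this distance is at most $e^{-c\log^2m}$ for large $m$.

Thus, given a planted submatrix $C_1\times D_1$, the output is within $o(1)$ in total variation of $a\mathbf 1_{C_1}\mathbf 1_{D_1}^T+N$. In the planted case we may work with this ideal law.

*Step 2: the test.* Draw further independent uniform $s\times\ell$ rectangles $C_t\times D_t$ for $t=2,\dots,K$, and add $a\mathbf 1_{C_t}\mathbf 1_{D_t}^T$ for each of them. Run the estimator on the result, and put $\hat D_i=\{j:\hat\Theta_{ij}>a/2\}$.

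Declare "planted" if, for some $i$, we have $|\hat D_i|\ge0.9\ell$ and at least $s$ rows of $M$ each have at least $0.8|\hat D_i|$ ones in the columns $\hat D_i$. This takes polynomial time.

If $M$ is uniform, Hoeffding's inequality and a union bound over row and column sets bound the probability of this declaration by $2^km^se^{-0.16\,\ell s}=o(1)$.

*Step 3: the oracle risk in the planted case.* Here $\Theta^*=a\sum_{t\le K}\mathbf 1_{C_t}\mathbf 1_{D_t}^T$. Let $U_t$ be the set of rows that lie in $C_t$ and in no other row set. Apply (5) to the partition formed by $U_1,\dots,U_K$ and one class of remaining rows.

A row that lies in $\nu$ row sets has squared norm at most $\nu^2a^2\ell$. Moreover $\mathbb E[\nu^2\mathbb 1\{\nu\ge2\}]\le2\,\mathbb E[\nu(\nu-1)]\le2\eta^2$. Put $\Lambda=a^2Ks\ell\sim a^2mk^{1/2-2\epsilon/3}$. Then
$$\mathbb ER^*\le2m\eta^2a^2\ell+k(K+1)\le\Big(2\eta+\frac2{a^2\ell}\Big)\Lambda .$$
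The assumed guarantee therefore gives $\mathbb E\|\hat\Theta-\Theta^*\|^2=o(\Lambda)$.

*Step 4: recovery of the planted columns.* The rectangles are exchangeable, the estimator sees only their noisy sum, and the sets $U_t$ are disjoint. Hence
$$\mathbb E\sum_{i\in U_1}\|\hat\Theta_{i\cdot}-\Theta^*_{i\cdot}\|^2\le\frac{o(\Lambda)}K=o(a^2s\ell).$$
Also $\mathbb E|C_1\setminus U_1|\le\eta s$. By Markov's inequality, with probability $1-o(1)$ some $i\in U_1$ has squared error at most $a^2\ell/40$.

This row of $\Theta^*$ equals $a\mathbf 1_{D_1}^T$, and each element of $\hat D_i\triangle D_1$ contributes at least $a^2/4$ to its squared error. So $|\hat D_i\triangle D_1|\le\ell/10$. It follows that $|\hat D_i\cap D_1|\ge0.9\ell\ge0.8|\hat D_i|$, and the $s$ rows of $C_1$ make the test declare "planted".

Both error probabilities tend to zero, which contradicts the conjecture. ∎
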